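# Sampling Theory for One- and Two-View Tomography with Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many X-ray views never determine a general image, yet implicit neural representations (INRs) are often fitted to very few. We prove that one or two noise-free views suffice for images realized exactly by a ReLU network with a Fourier features layer, however wide or deep. The images are defined on the unit cube in dimension $d\ge2$. For integer feature frequencies bounded by $K_0$, a single cone-beam view from an on-axis source at distance at least $dK_0$ distinguishes any two such images. For the full frequency grid, this fails at distances below $K_0-1$. For random frequencies, almost surely any two sources at distance more than $\sqrt d$ suffice, as does one sufficiently remote source. Within a fixed architecture with $P$ parameters, $2P+1$ generic blurred samples per view are enough. Recovery from the full views is Hölder stable for bounded weights, with constants that depend on the architecture.

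For integer frequencies that include the unit vectors, we also show that standard weight decay recovers a generic single hidden-layer network with sign-changing units, at any sufficient finite training width. The data may be one cone-beam view at any distance, or two parallel views in irrational directions together with the Fourier coefficients at the feature frequencies. The proofs use the Ax–Schanuel theorem in place of convex duality.

## 1 Introduction

Sparse-view computed tomography (CT) is a leading application of implicit neural representations. The unknown image is modeled as a neural network of the spatial coordinates, and its weights are fitted to the measured line integrals [18, 21, 22, 23]. Classical theory offers little support for this practice. Every finite set of views has an infinite-dimensional null space [11, 19], and INRs can approximate its elements arbitrarily well. One would therefore expect the number of views needed to grow with the size of the network.

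Najaf and Ongie [14] began a sampling theory for INRs with ReLU activation and Fourier features. They observed that the units of a shallow network are rectified trigonometric polynomials, and proved exact recovery from low-pass Fourier samples in two cases. The first is a single unit. The second is a positive combination of units built from two frequencies in the plane. Both results use a modified form of weight decay. They left open the treatment of standard weight decay, of deeper networks, and of other inverse problems, CT in particular.

This paper gives exact recovery theorems for CT that cover standard weight decay and arbitrary depth. Contrary to the expectation above, the number of views does not depend on the size of the network.

First, we show that one or two cone-beam views, from sources far enough from the image, are injective on the set of *all* ReLU networks with a given integer or random Fourier features layer (Theorem 1). There is no assumption on width, depth or weights. The Fourier features are responsible for this: without them, no finite number of views suffices.

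Second, we treat nearby sources and parallel beams, where injectivity fails. For integer features, we show that standard weight decay still singles out a generic shallow network with sign-changing units, of any width and with outer weights of any sign (Theorem 2).

Finally, for a fixed architecture, we reduce the data in Theorem 1 to a number of samples linear in the number of parameters, and we prove stability estimates (Theorem 3).

The mechanism is that the curved edges of an INR are zero sets of trigonometric polynomials. The depth at which a ray meets such an edge is a transcendental function of the ray. We show that the contributions of different edges are algebraically independent, and so cannot cancel, unless one edge is a rational dilate of another about the source. The bandwidth of the features limits the possible dilation ratios, and a distant source leaves no room for any of them.

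### 1.1 Related Work

The closest work is [14]. Its proofs construct dual certificates for a convex problem over measures, an approach developed further for shallow networks in [6]. Our proofs do not pass to this convex problem. They share with [14, 15] the use of divisibility properties of trigonometric polynomials. We know of no earlier uniqueness theorem for INRs of unrestricted size from a bounded number of views. Line-of-sight ambiguities in neural tomography are studied empirically in [12].

Uniqueness from a few X-rays is a classical topic for convex bodies, known as Hammer's problem. For example, four suitable directions or sources determine a planar convex body [8, Chs. 1 and 5]. The model considered here is of a different kind, since it is a vector space that contains bumps of arbitrarily small support.

Our main tool is Ax's theorem [2]. The way we count transcendence degrees is inspired by work on raising to generic powers [3, 24], and by Rosenlicht's independence theorem for solutions of differential equations [17]. The bound on dilation ratios adapts the factorization argument of Ritt [16] and Gourin [9]. The passage to $2P+1$ samples is the dimension count of Sontag [20] and Amir et al. [1]. Grohs and Trödler [10] combine that count with a rank argument to obtain stable recovery of tanh networks from point values. In Theorem 3, the new ingredient is the injectivity of the tomographic map and of its differential.

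## 2 Problem formulation

Let $d\ge2$ and $Q=[0,1]^d$. Images are functions on $Q$, extended by zero to $\mathbb R^d$. The *cone-beam view* from a source $o\notin Q$, and the *parallel view* in a unit direction $v$, are
$$
\mathcal X_of(u)=\int_0^\infty f(o+\xi u)\,d\xi\quad(u\in\mathbb S^{d-1}),\qquad
\mathcal P_vf(u)=\int_{\mathbb R} f(u+\xi v)\,d\xi\quad(u\in v^\perp).
$$
For $d=2$, the first is a fan-beam projection. Given a measurement operator $\mathcal A$ and a network $f_\theta$, training with standard weight decay is modeled by
$$
\min_\theta\ \tfrac12\|\theta\|_2^2\quad\text{s.t.}\quad \mathcal Af_\theta=\mathcal Af. \tag{1}
$$
As in [14], a *function space minimizer* is a function realized by a global minimizer of (1).

### 2.1 INR Architecture

Let $k_1,\dots,k_N\in\mathbb R^d$ be nonzero, distinct up to sign, and not all parallel. The Fourier features layer [21] is
$$
\gamma(x)=\big(1,\ \sqrt2\cos(2\pi k_j\cdot x),\ \sqrt2\sin(2\pi k_j\cdot x)\big)_{j\le N}.
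$$
Put $\Gamma=\{0,\pm k_1,\dots,\pm k_N\}$ and $\chi_k(x)=e^{2\pi\mathrm ik\cdot x}$. The functions $w\cdot\gamma$ form the translation-invariant space $\mathsf{TP}(\Gamma)$ of real-valued sums $\tau=\sum_{k\in\Gamma}\hat\tau[k]\chi_k$. An *INR* is a fully connected ReLU network with scalar output, of any finite width and depth, applied to $\gamma(x)$.

We say the features have *order $K_0$* if there are $\omega_1,\dots,\omega_r\in\mathbb R^d$ such that:

- **(F1)** every $k\in\Gamma$ equals $\sum_l n_l\omega_l$ for integers $|n_l|\le K_0$;
- **(F2)** the map $n\mapsto\sum_ln_l\omega_l$ takes linearly independent pairs in $\mathbb Q^r$ to linearly independent pairs in $\mathbb R^d$.

We assume this throughout. It covers the two standard choices.

*Integer features*, used in [14], have $\Gamma\subset\mathbb Z^d$ and $\|k\|_\infty\le K_0$. Here the $\omega_l$ are the standard basis vectors $e_1,\dots,e_d$.

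*Random features*, used in [21], have $k_1,\dots,k_N$ drawn independently from a density, such as a Gaussian. Take $\omega_l=k_l$. Each of the countably many conditions in (F2) holds almost surely. Thus random features have order $K_0=1$, whatever their number and variance.

### 2.2 Source Geometry

A source $o\notin Q$ is *distant* if any two points $x,x'\in Q$ on a common ray from $o$ satisfy
$$
\frac{|x-o|}{|x'-o|}<\frac{2K_0}{2K_0-1}. \tag{2}
$$
This holds when $\operatorname{dist}(o,Q)>(2K_0-1)\sqrt d$.

Let $\Gamma^*$ consist of $e_1,\dots,e_d$ and the nonzero elements of $\Gamma-\Gamma$. A source is *narrow* if the vectors $q\in\Gamma^*$ for which the hyperplane $o+q^\perp$ meets $Q$ do not span $\mathbb R^d$. Such a vector satisfies $|q\cdot o|\le\sqrt d\,|q|$, so every sufficiently remote source is narrow.

For integer features, the on-axis source
$$
o_R=(\tfrac12,\dots,\tfrac12,-R)
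$$
is distant and narrow when $R\ge dK_0$. Indeed, the ratio in (2) is at most $1+1/R$. Also, if $q\in\Gamma^*$ and $q_d\ne0$, then $|q\cdot(x-o_R)|\ge R-(d-1)K_0>0$ on $Q$.

## 3 Theory

We first describe the edges of an image with a vanishing view, and then state the recovery theorems. All proofs are in the Appendix.

### 3.1 Invisible Images Have Repeated Edges

Call an image $h$ *piecewise trigonometric* if there is a finite set $\Pi\subset\mathsf{TP}(\Gamma)\setminus\{0\}$ with the following property. Let $Z$ be the union of $\partial Q$ and the zero sets in $Q$ of the elements of $\Pi$. Then $h$ agrees with an element of $\mathsf{TP}(\Gamma)$ on each component of $\mathbb R^d\setminus Z$.

Every INR is piecewise trigonometric: let $\Pi$ consist of the nonzero pre-activations arising from all on/off patterns of the units. So is every difference of INRs.

The set $Z$ is compact and subanalytic. By stratification [7], it contains a closed subanalytic set $\Sigma$ of dimension at most $d-2$ such that $Z\setminus\Sigma$ is an analytic hypersurface with finitely many components. Each component lies either in a face of $Q$, or in the interior $Q^\circ$ and in the zero set of an element of $\Pi$.

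A *wall* is a connected, two-sided, relatively open subset of $Z\setminus\Sigma$. Its *jump* is the difference of the two elements of $\mathsf{TP}(\Gamma)$ that represent $h$ on its two sides. A wall is *active* if its jump is not the zero polynomial. It is *flat* if it lies in a hyperplane, and *curved* otherwise. By analyticity, a wall contained in a curved wall is curved.

**Lemma 1.** *Let $h$ be piecewise trigonometric, let $o\notin Q$, and suppose $\mathcal X_oh=0$. Then every active curved wall contains a wall $S$ such that $o+\rho(S-o)$ is also an active wall, for some positive rational $\rho\ne1$.*

Only finitely many ratios can occur.

**Lemma 2.** *Let $S$ be a curved wall, let $o\notin Q$, and let $\rho=m/n>0$ be in lowest terms. If nonzero $\tau,\tau'\in\mathsf{TP}(\Gamma)$ vanish on $S$ and on $o+\rho(S-o)$ respectively, then $mn\le4K_0^2$.*

For a distant source, these two lemmas leave only flat edges, and those are strongly constrained.

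**Lemma 3.** *Let $h$ be piecewise trigonometric, let $o\notin Q$, and suppose $\mathcal X_oh=0$.*

*(a) If $o$ is distant, every active wall is flat. Moreover, either all frequencies of its jump are multiples of its normal, or it lies in $o+q^\perp$ for some $q\in\Gamma^*$.*

*(b) If $h=\tau1_Q$ with $\tau\in\mathsf{TP}(\Gamma)$, then $\tau=0$.*

### 3.2 Exact Recovery of INRs

**Theorem 1** (Any width and depth, general Fourier features, $d\ge2$). *Let $f$ and $g$ be INRs with the same Fourier features of order $K_0$, and with arbitrary widths, depths and weights. Then $f=g$ on $Q$ in each of the following cases.*

*(a) They have the same cone-beam view from one distant, narrow source.*

*(b) They have the same cone-beam views from two distinct distant sources.*

*In particular, for integer features, the single source $o_R$ suffices when $R\ge dK_0$. For random features, almost surely any two sources at distance more than $\sqrt d$ from $Q$ suffice, as does any one sufficiently remote source.*

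See Appendix B.1 for the proof. The theorem implies that $f$ is the unique function space minimizer of (1), for every training architecture with these features that can realize $f$. The regularizer plays no part in this.

For nearby sources and parallel beams, invisible INRs exist (Section 4), and the regularizer matters. Consider the shallow architecture of [14],
$$
f_\theta=\sum_{j=1}^Wa_j[w_j\cdot\gamma]_+,
$$
with integer features such that $e_1,\dots,e_d\in\Gamma$. Let $f=\sum_{i=1}^sa_i[\tau_i]_+$, where $a_i\neq0$, $\tau_i=w_i\cdot\gamma$ and $\|w_i\|_2=1$. We call $f$ *regular* if:

- **(R1)** each $\tau_i$ takes both signs;
- **(R2)** $\hat\tau_i[k]\ne0$ for all $k\in\Gamma$, and for every $n\ge1$ the function $\tau_i(nx)$ is an irreducible Laurent polynomial in $\chi_{e_1},\dots,\chi_{e_d}$;
- **(R3)** the numbers $|\hat\tau_i[0]|$ are distinct.

Conditions (R2) and (R3) hold for almost all weights. For irreducibility, apply Bertini's theorem for each $n$ to the map $z\mapsto(z^{nk})_{k\in\Gamma}$ on $(\mathbb C^*)^d$, whose image has dimension $d\ge2$.

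A direction is *irrational* if its coordinates are linearly independent over $\mathbb Q$.

**Theorem 2** (Width-$s$ shallow INR, standard weight decay, $d\ge2$). *Assume integer features with $e_1,\dots,e_d\in\Gamma$, and let $f$ be regular of width $s$. Suppose $\mathcal Af$ consists of either*

*(a) one cone-beam view from an arbitrary source $o\notin Q$, or*

*(b) two parallel views in irrational directions $v\ne\pm v'$, together with the Fourier coefficients $\hat f[k]$, $k\in\Gamma$.*

*Then $f$ is the unique function space minimizer of (1) for every finite training width $W\ge s$.*

See Appendix B.2 for the proof. By the Fourier slice theorem, for $d=2$ the data in (b) are two radial lines of frequencies and a low-frequency calibration region. The calibration data serve only to fix an additive element of $\mathsf{TP}(\Gamma)$. The two views already identify every $\tau_i$ up to sign.

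### 3.3 Finite Sampling and Stability

Finitely many ideal rays can miss a small bump. We therefore model a detector pixel centered at $t\in\mathbb S^{d-1}$ by a Gaussian blur of any fixed width $\delta>0$:
$$
Y_o(\theta,t)=\int_{\mathbb S^{d-1}}\mathcal X_of_\theta(u)\,e^{-|u-t|^2/\delta^2}\,du .
$$

**Theorem 3** (Fixed architecture of any depth). *Fix features of order $K_0$ and a fully connected architecture with biases and $P$ parameters. Let $O$ be a set of one or two sources as in Theorem 1.*

*(a) For almost every $t_1,\dots,t_{2P+1}$, the samples $Y_o(\theta,t_j)$, $o\in O$, determine $f_\theta$ among all networks of this architecture, simultaneously for all $\theta\in\mathbb R^P$.*

*(b) For every $B>0$ there are $C,\alpha>0$ such that, whenever $\|\theta\|_2,\|\theta'\|_2\le B$,*
$$
\|f_\theta-f_{\theta'}\|_\infty\le C\max_{o\in O}\|\mathcal X_of_\theta-\mathcal X_of_{\theta'}\|_\infty^\alpha .
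$$

*(c) Let $o$ be any distant source. Almost every $\theta_0\in\mathbb R^P$ has a neighborhood on which, for some $C$,*
$$
\|f_\theta-f_{\theta'}\|_{L^2}\le C\,\|\mathcal X_of_\theta-\mathcal X_of_{\theta'}\|_{L^2}.
$$

See Appendix B.3 for the proof. The constants are not explicit.

## 4 Examples

The following examples show the limits of these results. Let $\beta$ be a compactly supported bump, and put $\beta_{y,\lambda}(x)=\lambda\beta(\lambda x-y)$ for $\lambda>0$. A change of variables shows that $\mathcal X_o\beta_{y,\lambda}$ depends on $(y,\lambda)$ only through $\lambda o-y$.

### 4.1 Fourier Features Are Necessary

For $\beta(x)=[\varepsilon-\|x\|_1]_+$, every $\beta_{y,\lambda}$ is a ReLU network of the raw coordinates. Given sources $o_1,\dots,o_M$ and $y\in Q^\circ$, consider
$$
h=\sum_{I\subset\{1,\dots,M\}}(-1)^{|I|}\,\beta_{\,y+\sum_{j\in I}\epsilon_jo_j,\ 1+\sum_{j\in I}\epsilon_j}.
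$$
The terms cancel in pairs in each view. For generic small $\epsilon_j$ and much smaller $\varepsilon$, all terms are supported in $Q^\circ$, and only the term $I=\emptyset$ is nonzero at $y$. Hence no finite set of sources determines all plain ReLU networks.

For integer features containing $e_1,\dots,e_d$, this $h$ is a uniform limit of INRs. The constants in Theorem 3(b) therefore cannot be uniform over all architectures and weight bounds.

### 4.2 The Source Distance Has the Right Order

Let $\Gamma=\{k\in\mathbb Z^d:\|k\|_\infty\le K_0\}$ and $0<R<K_0-1$. Put $c(x)=\sum_j(1-\cos2\pi x_j)$, and let $\beta$ be the bump of $[\varepsilon-c]_+$ centered at the origin. For $x_0\in Q^\circ$, an integer $1\le n\le K_0$ and small $\varepsilon$, we have on $Q$
$$
\beta(n(x-x_0))=\big[\varepsilon-c(n(x-x_0))-[c(x-x_0)-\varepsilon]_+\big]_+ .
$$
The right side is an INR. Its inner unit removes the periodic copies of the bump.

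Since $R<K_0-1$, there are points $x_0,x_0'\in Q^\circ$ on the axis with $K_0(x_0-o_R)=(K_0-1)(x_0'-o_R)$. The distinct INRs
$$
K_0\,\beta(K_0(x-x_0))\qquad\text{and}\qquad(K_0-1)\,\beta((K_0-1)(x-x_0'))
$$
then have the same view from $o_R$. Thus one on-axis view fails for $R<K_0-1$ and succeeds for $R\ge dK_0$.

### 4.3 Parallel Beams Need Regularization

Take the single unit $[\varepsilon-c(x-x_0)]_+$ and apply a small finite difference along each of $M$ given directions. For generic steps and small $\varepsilon$, the result is a nonzero shallow INR that is invisible in all $M$ parallel views. Varying $x_0$ gives an infinite-dimensional space of such INRs. So Theorem 1 has no parallel-beam analogue, even with finitely many additional linear measurements.

## 5 Conclusions

For ReLU networks with Fourier features, the number of cone-beam views needed for uniqueness is governed by the features and the source positions. With distant sources it is at most two, at every width and depth. For nearby sources and parallel beams, standard weight decay restores uniqueness for regular shallow networks, given the data of Theorem 2.

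These results concern exactly realizable images and global minimizers at finite width. They give no training algorithm, and they make no claim about the infinite-width problem of [14]. The main question left open is quantitative: how fast do the stability constants deteriorate with network size, and how much do additional views help?

## Appendix A. Proofs of Lemmas in Section 3

Let $\Lambda$ be the group generated by $\omega_1,\dots,\omega_r$, and let $\Lambda_{\mathbb Q}$ be its rational span. By (F2), $\Lambda\cong\mathbb Z^r$, and parallel vectors in $\Lambda_{\mathbb Q}$ have a rational ratio.

For a subgroup $L\subset\Lambda_{\mathbb Q}$, let $\mathbb C[L]$ be the ring of finite sums $\sum_{k\in L}c_k\chi_k$. If $L$ is finitely generated, this is a Laurent polynomial ring. It then has unique factorization, and its prime ideals of height one are principal. We also use the fact that the Newton polytope of a product is the Minkowski sum of those of the factors.

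We write $\operatorname{td}$ for transcendence degree. Field extensions are *free* over a common subfield if the union of their transcendence bases is algebraically independent over it. Extensions that are free over $\mathbb C$ are linearly disjoint over $\mathbb C$ [13, Ch. VIII, §4].

### A.1 Sheets

We treat both geometries together, writing rays as $\xi\mapsto\mathsf p(u)+\xi\,\mathsf v(u)$.

- In the *cone case*, we move the origin to the source, and take $\mathsf p=0$, $\mathsf v=u\in\mathbb R^d\setminus\{0\}$ and $\xi>0$.
- In the *parallel case*, $\Lambda=\mathbb Z^d$, $\mathsf p=u\in v^\perp$, and $\mathsf v=v$ is irrational.

Let $\mathbb K=\mathbb C(u)$. In both cases, $k\cdot\mathsf v$ is a nonzero element of $\mathbb K$ for every $k\in\Lambda_{\mathbb Q}\setminus\{0\}$.

Let $h$ be piecewise trigonometric. By analytic cell decomposition [7], a dense open set of parameters $u$ is covered by balls $U$ with the following property. The rays with $u\in U$ avoid $\Sigma$ and meet $Z$ exactly at the points
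$$
X_i(u)=\mathsf p(u)+\xi_i(u)\,\mathsf v(u),
$$
where $\xi_1<\xi_2<\cdots$ are finitely many analytic functions on $U$. We call the $X_i$ *sheets*. The image of a sheet is a wall, and we apply the words flat, curved and active to sheets accordingly.

Let $J_i$ be the polynomial just before $X_i$ minus the polynomial just after it. Integrating along the ray shows that the view of $h$ on $U$ is $\sum_iG_i$, where
$$
G_i=\hat J_i[0]\,\xi_i+\sum_{k\ne0}\frac{\hat J_i[k]\,\chi_k(X_i)}{2\pi\mathrm i\,k\cdot\mathsf v}. \tag{3}
$$
All fields below lie in an algebraic closure of the fraction field of the complex-valued analytic functions on $U$.

A wall is *visible* if some ray crosses it transversally. In that case, a dense open subset of it is covered by images of sheets.

An invisible wall contains a segment of the ray through each of its points. Suppose it lies in the zero set of $\pi\in\Pi$. Then $\pi$ vanishes along each of these rays, which forces $(k-k')\cdot\mathsf v=0$ for two distinct frequencies of $\pi$. This is impossible in the parallel case. In the cone case, by analyticity, one pair $k,k'$ works for the whole wall. If instead an invisible wall lies in a face, then in the cone case the hyperplane of that face contains the source. Hence:

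**(V)** *Curved walls are visible in both cases. A wall invisible from $o$ lies in $o+q^\perp$ for some $q\in\Gamma^*$.*

### A.2 Consequences of the Ax–Schanuel Theorem

We use the following case of [2, Theorem 3].

**Theorem (Ax).** *Let $y_1,\dots,y_n$ be complex-valued analytic functions on a ball $U\subset\mathbb R^m$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
$$
\operatorname{td}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial u_j).
$$

Let $\mathbb E$ be the field generated by $\mathbb K$ and all $e^y$ with $y\in\mathbb K$ analytic on $U$.

**Lemma 4.** *Let $y_1,\dots,y_n$ be analytic on $U$.*

*(a) If the $y_i$ lie in $\mathbb K$ and have pairwise nonconstant differences, then the $e^{y_i}$ are linearly independent over $\mathbb K$.*

*(b) If the $y_i$ are linearly independent over $\mathbb Q$ modulo $\mathbb K$, then $\operatorname{td}_{\mathbb E}\mathbb E(y,e^y)\ge n$.*

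*Proof.* First let $y_1,\dots,y_n$ be any list that is independent modulo constants. For all but countably many $\lambda\in\mathbb C$, it stays independent when we append $\lambda u_1,\dots,\lambda u_m$. For the longer list, Ax's theorem gives transcendence degree at least $n+2m$. The functions $u_j$ and $e^{\lambda u_j}$ account for at most $2m$ of this. Thus
$$
\operatorname{td}_{\mathbb K}\mathbb K(y,e^y)\ge n. \tag{4}
$$

For (a), take a basis of the group generated by the $y_i$ modulo constants. By (4), the exponentials of this basis are algebraically independent over $\mathbb K$. The $e^{y_i}$ are constant multiples of distinct Laurent monomials in them.

For (b), it suffices to prove the bound over each subfield $\mathbb K(e^{y'_1},\dots,e^{y'_l})$, where the $y'_j\in\mathbb K$ are independent modulo constants. This subfield has transcendence degree at most $l$ over $\mathbb K$. Now apply (4) to the list $(y',y)$. ∎

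**Lemma 5.** *A sheet $X_i$ is flat if and only if $\xi_i\in\mathbb K$. No nonzero element of $\mathbb C[\Lambda_{\mathbb Q}]$ with collinear frequencies vanishes on a curved sheet.*

*Proof.* The intersection of a ray with a hyperplane is rational in $u$. Conversely, let $\xi_i\in\mathbb K$. If the sheet is not in a face, then $\pi(X_i)=0$ for some $\pi\in\Pi$. By Lemma 4(a), $(k-k')\cdot X_i$ is constant for two distinct frequencies of $\pi$, so the sheet is flat.

An element with collinear frequencies is a unit times a polynomial in a single $\chi_q$, $q\ne0$. If it is nonzero and vanishes on $X_i$, then $q\cdot X_i$ is constant. ∎

### A.3 Independence of Curved Sheets

Put $z_i=(\chi_{\omega_1}(X_i),\dots,\chi_{\omega_r}(X_i))$. Let $\mathcal B$ be a set of curved sheets such that $1$ and the $\xi_i$, $i\in\mathcal B$, are linearly independent over $\mathbb K$. By Lemma 5, any single curved sheet forms such a set.

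Since $k\cdot X_i=k\cdot\mathsf p+(k\cdot\mathsf v)\xi_i$, the $r|\mathcal B|$ functions $\omega_l\cdot X_i$ are independent over $\mathbb Q$ modulo $\mathbb K$. Lemma 4(b) gives
$$
\operatorname{td}_{\mathbb E}\mathbb E(\xi_i,z_i:i\in\mathcal B)\ge r|\mathcal B|.
$$
On the other hand, each $z_i$ satisfies an equation $\pi(X_i)=0$, so $\operatorname{td}_{\mathbb C}\mathbb C(z_i)\le r-1$. All these inequalities are therefore equalities, which means:

**(I)** *The fields $\mathbb E$, $\mathbb C(\xi_i)$ and $\mathbb C(z_i)$, $i\in\mathcal B$, are free over $\mathbb C$, and $\operatorname{td}_{\mathbb C}\mathbb C(z_i)=r-1$.*

Call two curved sheets *equivalent* if $X_j=\rho X_i$ with $\rho$ a positive rational (cone case), or if $X_j=X_i+cv$ with $c$ a constant (parallel case). The next lemma is the main step.

**Lemma 6.** *If the view of $h$ vanishes on $U$, then for every equivalence class $A$ of curved sheets, $\sum_{j\in A}G_j$ is algebraic over $\mathbb K$.*

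*Proof.* Take $\mathcal B$ maximal. Its members are pairwise inequivalent. In Steps 1–3 we show that every curved sheet $j\notin\mathcal B$ is equivalent to one of them. By maximality,
$$
\xi_j=\rho_0+\sum_{i\in\mathcal B}\rho_i\xi_i,\qquad\rho_0,\rho_i\in\mathbb K. \tag{5}
$$

*Step 1: an equation for $X_j$ that uses only dependent frequencies.* Let $L$ be the subspace of those $k\in\Lambda_{\mathbb Q}$ for which
$$
k\cdot X_j=y_k+\sum_{i\in\mathcal B}\phi_i(k)\cdot X_i\qquad\text{with }y_k\in\mathbb K,\ \phi_i(k)\in\Lambda_{\mathbb Q}. \tag{6}
$$
This representation is unique, so the maps $\phi_i$ are linear. Comparing with (5) gives $\rho_i\,k\cdot\mathsf v=\phi_i(k)\cdot\mathsf v$. Hence $\phi_i$ is injective whenever $\rho_i\ne0$.

Let $\pi\in\Pi$ vanish on $X_j$. Choose a basis $\kappa_1,\dots,\kappa_t$ of a complement of $L$, scaled so that $\Gamma\subset L+\sum_l\mathbb Z\kappa_l$. The functions $\kappa_l\cdot X_j$, together with all $\omega_l\cdot X_i$ for $i\in\mathcal B$, are independent over $\mathbb Q$ modulo $\mathbb K$. By (5), they all lie in $\mathbb K(\xi_i:i\in\mathcal B)$.

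Lemma 4(b) and (I) now show that the $\chi_{\kappa_l}(X_j)$ are algebraically independent over $\mathbb E(\xi_i,z_i:i\in\mathcal B)$. By (6), each $\chi_k(X_j)$ with $k\in L$ is algebraic over that field. Write $\pi$ as a Laurent polynomial in the $\chi_{\kappa_l}$ with coefficients in $\mathbb C[L]$. Every coefficient must then vanish on $X_j$. We obtain a nonzero $g=\sum_kg_k\chi_k\in\mathbb C[L]$ with $g(X_j)=0$.

*Step 2: only one sheet is involved.* Since $\xi_j\notin\mathbb K$, we can fix $i\in\mathcal B$ with $\rho_i\ne0$. Write $\phi=\phi_i$. Let $\mathbb F$ be the algebraic closure of $\mathbb E(z_{i'}:i'\in\mathcal B\setminus\{i\})$. By (6),
$$
\psi(k)=\chi_k(X_j)/\chi_{\phi(k)}(X_i)
$$
defines a homomorphism $L\to\mathbb F^*$. Let $L_0$ be the group generated by the frequencies of $g$. The twist
$$
\Big(\sum_kc_k\chi_k\Big)^\psi=\sum_kc_k\psi(k)\chi_k
$$
is an automorphism of the group ring $\mathbb F[L_0]$.

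Consider the evaluation $\chi_k\mapsto\chi_{\phi(k)}(X_i)$. Its kernel $\mathfrak p$ in $\mathbb C[L_0]$ is prime. It has height at most one, because $\phi$ is injective and $\operatorname{td}_{\mathbb C}\mathbb C(z_i)=r-1$. By (I) and linear disjointness, its kernel in $\mathbb F[L_0]$ is generated by $\mathfrak p$.

The latter kernel contains $g^\psi\ne0$, since $g(X_j)=0$. Thus $\mathfrak p=(g_*)$ for some $g_*\ne0$, and $g_*^{1/\psi}$ divides $g$ in $\mathbb F[L_0]$. The irreducible factors of $g$ over $\mathbb C$ remain irreducible over $\mathbb F$. So $g_*^{1/\psi}$ is an $\mathbb F^*$-multiple of an element of $\mathbb C[L_0]$.

It follows that $\psi$ takes values in $\mathbb C$ on differences of frequencies of $g_*$. These frequencies are not collinear, by Lemma 5 applied to $X_i$. Hence there are two linearly independent vectors $k\in L$ for which $k\cdot X_j-\phi(k)\cdot X_i$ is a constant $c_k$. Comparing with (5), we find that $\rho_{i'}=0$ for $i'\in\mathcal B\setminus\{i\}$, and that both vectors satisfy
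$$
\rho_i\,k\cdot\mathsf v=\phi(k)\cdot\mathsf v,\qquad
\rho_0\,k\cdot\mathsf v=(\phi(k)-k)\cdot\mathsf p+c_k. \tag{7}
$$
By (F2), the two vectors are also independent over $\mathbb R$.

*Step 3: the geometry.* In the cone case, (7) reads
$$
\rho_i=\frac{\phi(k)\cdot u}{k\cdot u},\qquad\rho_0=\frac{c_k}{k\cdot u}.
$$
The two denominators are not proportional, so neither function has a pole. Therefore $\rho_0=0$ and $\rho_i$ is constant. Then $\phi(k)=\rho_ik$, so $\rho_i$ is rational by (F2). Thus $X_j=\rho_iX_i$, with $\rho_i>0$ since both depths are positive.

In the parallel case, (7) says that $\ell=(\phi(k)-k)/(k\cdot v)$ has component $\rho_i-1$ along $v$ and component $\nabla\rho_0$ in $v^\perp$. So $\ell$ is the same for both vectors $k$. If $\ell\ne0$, the two numbers $k\cdot v$ have a rational ratio, because $(k\cdot v)\ell\in\mathbb Q^d$. This contradicts the irrationality of $v$. Hence $\rho_i=1$ and $\rho_0$ is constant, so $X_j=X_i+\rho_0v$.

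*Step 4: separation of the classes.* Let $i\in\mathcal B$ represent $A$, and put $G_A=\sum_{j\in A}G_j$. By (3), $G_A$ is algebraic over $\mathbb K(\xi_i,z_i)$. Flat sheets contribute elements of $\mathbb E$. Since all contributions sum to zero, $G_A$ is also algebraic over $\mathbb E(\xi_{i'},z_{i'}:i'\in\mathcal B\setminus\{i\})$. By (I), these two fields are free over $\mathbb K$. So $G_A$ is algebraic over $\mathbb K$. ∎

### A.4 Proof of Lemma 1

By (V), an active curved wall contains the image of a sheet $X_i$. Suppose no other active sheet is equivalent to it. By Lemma 6, $G_i$ lies in the algebraic closure $\overline{\mathbb K}$.

By (I), $\xi_i$ is transcendental over $\mathbb K(z_i)$, so $\hat J_i[0]=0$. Group the remaining frequencies by the line $\mathbb Rq$ that they span:
$$
G_i=\sum_q\frac{P_q(X_i)}{q\cdot u},\qquad P_q=\sum_{t\ne0}\frac{\hat J_i[tq]}{2\pi\mathrm it}\,\chi_{tq}.
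$$
The functions $1/(q\cdot u)$ are linearly independent over $\mathbb C$, and $\mathbb C(z_i)$ is linearly disjoint from $\overline{\mathbb K}$. Hence each $P_q(X_i)$ is constant.

By Lemma 5, $P_q$ itself is then constant. It has no constant term, so $P_q=0$. Thus $J_i=0$, a contradiction. ∎

### A.5 Proof of Lemma 2

Put the origin at $o$. By (V), we may assume that $S$ is the image of a sheet. Write frequencies in the basis $\omega_l$, so that $\Lambda=\mathbb Z^r$ and $\Gamma\subset[-K_0,K_0]^r$.

Let $\Lambda'=\frac1n\Lambda$. By (I), the elements of $\mathbb C[\Lambda']$ vanishing on $S$ form a prime ideal of height one. Let $g$ be its irreducible generator, normalized to have $0$ among its frequencies. Let $M$ be the group generated by these frequencies. Then $g$ divides both $\tau\in\mathbb C[\Lambda]$ and $\tau'(\rho\,\cdot)\in\mathbb C[\rho\Lambda]$.

A character $\psi$ of $\Lambda'/\Lambda$ fixes $\tau$ under twisting, so $g^\psi$ divides $\tau$. Two such twists are associates exactly when the characters agree on $M$. Hence $\tau$ has at least $n_1=[M:M\cap\Lambda]$ non-associate irreducible factors with the same Newton polytope as $g$. The same argument applies to $\tau'(\rho\,\cdot)$, with $n_2=[M:M\cap\rho\Lambda]$. Up to translations, therefore,
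$$
n_1\operatorname{Newt}(g)\subset\operatorname{conv}\Gamma,\qquad
n_2\operatorname{Newt}(g)\subset\rho\operatorname{conv}\Gamma. \tag{8}
$$

By Lemma 5, $g$ has two linearly independent frequencies $k,k'$. Let $\Delta>0$ be the absolute value of a nonzero $2\times2$ minor of $(k,k')$, and put
$$
A_1=n_1\Delta,\qquad A_2=n_2\Delta/\rho^2 .
$$
The intersection of $\mathbb Zk+\mathbb Zk'$ with $\Lambda$ has index dividing $n_1$, and a basis of it has integer minors. So $A_1$ is an integer. Likewise, $A_2$ is an integer.

A triangle inside a square covers at most half its area. Projecting the triangle $0,k,k'$ onto the two chosen coordinates and using (8) gives $n_1A_1\le4K_0^2$ and $n_2A_2\le4K_0^2$. Finally,
$$
\frac{m^2}{n^2}=\frac{n_2A_1}{n_1A_2},
$$
and the left side is in lowest terms. Therefore $m^2n^2\le n_1A_1\,n_2A_2\le16K_0^4$. ∎

### A.6 Proof of Lemma 3

Put the origin at $o$. We first prove the following claim.

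*Suppose that all active sheets over $U$ are flat, say $\xi_j=1/(\nu_j\cdot u)$. If $J_i$ has a frequency $k\notin\mathbb R\nu_i$, then another active sheet equals $\rho X_i$, where $\rho=m/n\ne1$ and $1\le m,n\le K_0$.*

In (3), the term with sheet $j$ and frequency $k'$ has exponent $2\pi\mathrm i\,(k'\cdot u)/(\nu_j\cdot u)$. By Lemma 4(a), the terms whose exponent differs from that of $(i,k)$ by a constant sum to zero. That exponent has a pole along $\nu_i^\perp$. So each of these terms satisfies
$$
k'\ne0,\qquad\nu_j=\nu_i/\rho,\qquad\rho k'-k\in\mathbb R\nu_i
$$
for some $\rho>0$.

Dividing by the common exponential gives a relation among the functions $1/(k'\cdot u)$ with nonzero constant coefficients. Hence some term $(j,k')\ne(i,k)$ has $k'$ parallel to $k$. Then $\rho k'-k\in\mathbb Rk\cap\mathbb R\nu_i=\{0\}$. We have $\rho\ne1$, since otherwise $(j,k')=(i,k)$. Comparing a nonzero coordinate of $k=\rho k'$ in the basis $\omega_l$ proves the claim.

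(a) If $m\ne n$ and $mn\le4K_0^2$, then $\min(m,n)\le2K_0-1$. So the larger of $m/n$ and $n/m$ is at least $2K_0/(2K_0-1)$. By (2), two walls cannot be dilates of each other with such a ratio.

Lemmas 1 and 2 therefore exclude active curved walls. The claim then shows that the jump of any visible active wall has only frequencies parallel to its normal. Invisible walls are covered by (V).

(b) The source lies strictly on the outer side of some face. It also lies strictly on the inner side of some face not parallel to the first. Near the intersection of these two faces, an open set of rays enters through the first and leaves through the second.

These two sheets have jumps $\pm\tau$ and are not dilates of each other. By the claim, every frequency of $\tau$ is a multiple of both normals. So $\tau$ is constant, and it is zero because its view vanishes. ∎

## Appendix B. Proof of Sampling Theorems

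### B.1 Proof of Theorem 1

Let $h=f-g$. By Lemma 3(a), every active wall of $h$ is flat. Say that it has *type I* if all frequencies of its jump are multiples of its normal, and *type II* otherwise.

The hyperplane of a type II wall contains every source, meets $Q$, and has a normal in $\Gamma^*$. All these hyperplanes therefore contain a common line $\ell$. In case (a), this follows from narrowness. In case (b), $\ell$ is the line through the two sources.

Fix $k\in\Gamma\setminus\{0\}$. For $x\notin Z$, let $c_k(x)$ be the coefficient of $\chi_k$ in the polynomial that represents $h$ near $x$. Let $H$ be the finite union of the hyperplanes of type II walls and of type I walls with normal parallel to $k$.

The function $c_k$ does not change across any other wall. It therefore extends to a locally constant function on $\mathbb R^d\setminus(H\cup\Sigma)$. Since $\Sigma$ has codimension at least two, $c_k$ is constant on each cell of $\mathbb R^d\setminus H$.

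Every cell is unbounded. If $k\perp\ell$, each cell is invariant under translation along $\ell$. Otherwise, take $x\notin\ell$ in the cell, and take $y\in\ell$ with $k\cdot y=k\cdot x$. The half-line $y+t(x-y)$, $t\ge1$, stays in one level set of the linear form $k$, and it meets no hyperplane that contains $y$ but not $x$. So it stays in the cell.

Since $h$ vanishes outside $Q$, we conclude that $c_k\equiv0$ for every $k\ne0$. Thus $h$ takes finitely many values on a dense subset of $Q$. Being continuous on $Q$, it is constant there. This constant is zero because the view vanishes. ∎

### B.2 Proof of Theorem 2

We need one more fact about flat zero sets.

**Lemma 7.** *If a nonzero $\tau\in\mathsf{TP}(\Gamma)$ vanishes on an open piece of a hyperplane, then it is divisible in $\mathbb C[\Lambda]$ by $\chi_q-c$, for some $q\ne0$ and $|c|=1$. Such $\tau$ form a null set in $\mathsf{TP}(\Gamma)$.*

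*Proof.* Let $\nu$ be the normal. Split $\tau$ into parts according to the lines parallel to $\nu$ on which its frequencies lie. On the hyperplane, different parts restrict to multiples of distinct exponentials, so each part vanishes there.

A nonzero part thus has at least two terms. So $\nu$ is parallel to a nonzero element of $\Gamma-\Gamma$, and hence to one of finitely many primitive $q\in\Lambda$. Each part is a unit times a polynomial in $\chi_q$, and it vanishes at the value $c$ that $\chi_q$ takes on the hyperplane. This proves divisibility.

Since $\Gamma$ is not collinear, some line parallel to $q$ meets $\Gamma$ and misses the origin. The coefficients on that line range freely over $\mathbb C$, and for almost all of them the polynomial has no root on the unit circle. ∎

We now prove the theorem. As in [14, Lemma 1], the penalty is at least $\sum_j|a_j|\|w_j\|_2$, with equality after rescaling each unit. Also, $\|w\|_2=\|w\cdot\gamma\|_{L^2(Q)}$. So consider any feasible network
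$$
g=\sum_jb_j[\sigma_j]_+,\qquad b_j\ne0,\quad\|\sigma_j\|_{L^2(Q)}=1.
$$
It suffices to show that $\sum_j|b_j|\ge\sum_i|a_i|$, and that equality forces $g=f$. Let $h=g-f$, with $\Pi$ consisting of all $\tau_i$ and $\sigma_j$.

*The jumps of $h$.* Fix $i$. Since $Q^\circ\setminus\Sigma$ is connected, (R1) gives a wall $S\subset Q^\circ$ across which $\tau_i$ changes sign. It is curved by (R2) and Lemma 7, and hence visible.

By (I), the elements of $\mathbb C[\mathbb Z^d]$ vanishing on an open piece of $S$ form a prime ideal of height one. By irreducibility, this ideal is $(\tau_i)$. Since $\operatorname{Newt}(\tau_i)=\operatorname{conv}\Gamma$, its only elements in $\mathsf{TP}(\Gamma)$ are the scalar multiples of $\tau_i$.

Consequently, the only units that can have a kink along a piece of $S+t$ are those with pre-activation $\pm\tau_i(\cdot-t)$. Both signs give the same jump, because $[-\tau]_+=[\tau]_+-\tau$. So the jump of $h$ across such a piece in $Q^\circ$ is
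$$
\pm\,\alpha(t)\,\tau_i(\cdot-t),
$$
where $\alpha(t)$ is the total outer weight of these units in $h$. The sign depends only on the orientation.

By (R2) and (R3),
$$
\tau_i(\cdot-t)=\pm\tau_{i'}(\cdot-t')\quad\Longrightarrow\quad i=i'\ \text{ and }\ t-t'\in\mathbb Z^d. \tag{9}
$$

*Case (a).* Suppose $\alpha(0)\ne0$. Lemma 1 gives a wall that is a dilate of a piece of $S$, with ratio $\rho=m/n\ne1$. This wall is curved, so it lies in the zero set of an element of $\Pi$.

Apply the argument of Appendix A.5. By (R2), the irreducible generator there is $\tau_i$ itself. Hence $M=\mathbb Z^d$ and $n_2=m^d$. Now (8) gives $m^d\le m/n$, so $m=n=1$, a contradiction.

Thus the units of $g$ with $\sigma_j=\pm\tau_i$ have total weight $a_i$. These sets of units are disjoint for different $i$, so $\sum_j|b_j|\ge\sum_i|a_i|$. If equality holds, $g$ has no other units. Then $h$ agrees on $Q$ with an element of $\mathsf{TP}(\Gamma)$, and $h=0$ by Lemma 3(b).

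*Case (b).* Choose $x\in S$ that lies on a sheet for both directions. For the direction $v$, call this sheet $X$, and let $\xi$ and $z$ be its depth and exponentials. Its equivalence class consists of the sheets $X+cv$ for $c$ in a finite set $C\ni0$. All the points $x+cv$ lie in $Q^\circ$.

Let $G$ denote the expression (3) for the sheet $X$ and the jump $\tau_i$. The class contributes
$$
\pm\sum_{c\in C}\alpha(cv)\big(G+c\,\hat\tau_i[0]\big).
$$
Since $\hat\tau_i[0]\ne0$ and $\xi$ is transcendental over $\mathbb K(z)$, the function $G$ is transcendental over $\mathbb K$. Lemma 6 therefore gives $\sum_{c\in C}\alpha(cv)=0$.

Let $I_i(v)$ be the set of $j$ such that $\sigma_j=\pm\tau_i(\cdot-cv)$ for some $c\in C$. Distinct points of $Q^\circ$ never differ by an integer vector. So by (9), no unit is counted twice, and the only unit of $f$ involved is the $i$th. Hence
$$
\sum_{j\in I_i(v)}b_j=a_i .
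$$
The sets $I_i(v)$ are disjoint by (9), so again $\sum_j|b_j|\ge\sum_i|a_i|$.

If equality holds, every $j$ lies in some $I_i(v)$. It likewise lies in $I_i(v')$, with the same $i$ by (9). The corresponding shifts satisfy $cv-c'v'\in\mathbb Z^d$, while $x+cv$ and $x+c'v'$ both lie in $Q^\circ$. Thus $cv=c'v'$, which gives $c=c'=0$.

As in case (a), $h$ then agrees on $Q$ with an element of $\mathsf{TP}(\Gamma)$. Its Fourier coefficients on $\Gamma$ vanish, so $h=0$. ∎

### B.3 Proof of Theorem 3

(a) Fix $o\in O$. In polar coordinates, $Y_o(\theta,t)$ is the integral over $x\in Q$ of
$$
f_\theta(x)\,|x-o|^{1-d}\exp\Big(-\Big|\tfrac{x-o}{|x-o|}-t\Big|^2\big/\delta^2\Big).
$$
This integrand is globally subanalytic in $(\theta,t,x)$. Parameter integrals of such functions are polynomials in globally subanalytic functions and their logarithms [5]. So $Y_o$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7].

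The blur is injective. Indeed, if it annihilates a real bounded function $F$, then
$$
0=\iint F(u)F(t)\,e^{2u\cdot t/\delta^2}\,du\,dt=\sum_{n\ge0}\frac{(2/\delta^2)^n}{n!}\Big\|\int F(u)\,u^{\otimes n}\,du\Big\|^2,
$$
so all moments of $F$ vanish.

Call a pair $(\theta,\theta')$ *separated* if the two views differ on a set of positive measure. For such a pair, $Y_o(\theta,\cdot)-Y_o(\theta',\cdot)$ is a nonzero analytic function on the sphere. Its zero set has dimension at most $d-2$. Separated pairs are exactly those for which this function is nonzero, so they form a definable set.

Let $n=2P+1$. Consider the tuples $(\theta,\theta',t_1,\dots,t_n)$ in which the pair is separated but all $n$ samples agree. They form a definable set of dimension at most
$$
2P+n(d-2)<n(d-1).
$$
Its projection to $(\mathbb S^{d-1})^n$ is therefore null. Outside this projection, equal samples imply that the views agree almost everywhere. This suffices for Theorem 1, whose proof uses the views only on the balls $U$, where they are analytic.

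(b) Decompose the space of $(\theta,u,\xi)$ into subanalytic cells adapted to $Q$ and to the activation patterns. On each cell, $f_\theta(o+\xi u)$ has an antiderivative in $\xi$ that is entire in all variables. Evaluating it at the bounded subanalytic endpoints shows that $\mathcal X_of_\theta(u)$ is globally subanalytic for $\|\theta\|_2\le B$.

The image distance and the data distance in (b) are therefore subanalytic functions of $(\theta,\theta')$ on a compact set. Both are continuous, since $\|\mathcal X_oh\|_\infty\le\sqrt d\,\|h\|_\infty$. By Theorem 1, the first vanishes wherever the second does. The Łojasiewicz inequality [4, Theorem 6.4] states that, for such a pair of functions, the first is bounded by a constant times a positive power of the second.

(c) Fix an on/off pattern and a hidden unit. The coefficient vector of its pre-activation has the form $W_1^\top y+(c,0,\dots,0)$. Here $W_1$ is the first weight matrix, and $y$ and $c$ do not depend on $W_1$. If $y\ne0$, this is a surjective affine function of $W_1$. If $y=0$, the pre-activation is the constant $c$, which includes the unit's own bias. By Lemma 7, for almost every $\theta_0$, none of these finitely many polynomials vanishes on a piece of a hyperplane.

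Near such a $\theta_0$, all these polynomials remain nonzero. So for each nearby $\theta$ and almost every $x$, the value $f_{\theta'}(x)$ is polynomial in $\theta'$ near $\theta$. It is also locally Lipschitz in $\theta'$, uniformly in $x$. By dominated convergence, $\theta\mapsto f_\theta\in L^2(Q)$ is $C^1$ near $\theta_0$.

Any directional derivative $h$ at $\theta_0$ is piecewise trigonometric, and all its walls in $Q^\circ$ are curved. If $\mathcal X_oh=0$, Lemma 3(a) shows that these walls are inactive. Then $h=\tau1_Q$ almost everywhere, and $h=0$ by Lemma 3(b). Thus the bounded operator $\mathcal X_o:L^2(Q)\to L^2(\mathbb S^{d-1})$ is injective on the range of the differential at $\theta_0$.

The rank of the differential is a definable function of $\theta$, so it is locally constant off a null set. By the constant rank theorem, near almost every $\theta_0$ we can write $f_\theta=\iota(\zeta(\theta))$. Here $\zeta$ is a submersion onto a finite-dimensional ball and $\iota$ is a $C^1$ immersion.

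By the previous step, $\mathcal X_o\circ\iota$ is also an immersion at $\zeta(\theta_0)$. Both $\iota$ and $\mathcal X_o\circ\iota$ are therefore bi-Lipschitz near that point, which gives the estimate. ∎
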